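# The Cost of Ignoring Within-Cluster Correlation in Nonparametric Regression with Normal Response and Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a regression curve at a point from $n$ clusters of fixed size. The response errors and the errors in the predictor are normal, with fixed nonsingular covariance matrices $\Sigma$ and $\Sigma_{uu}$, the second of which is known. Lin and Carroll (2000) asked whether within-cluster correlation can be ignored when the predictor is mismeasured. We show that ignoring it can cost a power of the sample size, and we compute the power.

For curves of absolute slope at least $b$, let $v$ be the smallest diagonal element of $(\Sigma_{uu}^{-1}+b^2\Sigma^{-1})^{-1}$. Suppose both matrices are exchangeable, or both are AR(1), with nonnegative correlation. If the $s$th derivative is bounded by $L$, $s\ge2$, and the unknown predictor density is locally Lipschitz and positive, the minimax mean squared error is asymptotic to $(\mathcal K_sL)^2(v/\log n)^s$, where $\mathcal K_s$ is Favard's constant. For Lipschitz curves smoothed by a normal kernel of variance $a$, it is $n^{-a/(a+v)+o(1)}$. This second formula assumes a regular parametric family of log-Lipschitz predictor densities that contains a specified least favorable member.

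For estimators that discard the links between cluster members, both formulas hold for all covariance matrices, with $v$ replaced by its one-wave version $v_0$. When $b>0$ and the variances are constant across waves, $v<v_0$ exactly when the two correlation matrices differ.

KEY WORDS: Broken sample; Clustered data; Deconvolution; Efficiency; Errors in variables; Minimax risk; Panel data; SIMEX; Working independence.

Short title. The Cost of Working Independence

## 1 INTRODUCTION

How within-cluster correlation should enter a smoother has been studied for more than two decades. Lin and Carroll (2000), extending Ruckstuhl, Welsh and Carroll (2000), found that kernel estimating equations do best under working independence. Splines and iterated kernel estimators were later shown to profit from the correlation (Welsh, Lin and Carroll, 2002; Wang, 2003), and Chen, Fan and Jin (2008) constructed a linear minimax smoother. With a fixed nonsingular covariance matrix the profit is a constant factor. An analyst who ignores the correlation can recover the loss by collecting a constant multiple of the data.

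Less is known when the predictor is measured with error. Lin and Carroll combined working independence with the SIMEX method of Cook and Stefanski (1994). They left open whether working independence remains the best strategy, and they called for methods that use a parametric model for the predictor.

The available optimality theory concerns independent data. Normal measurement error leads to logarithmic rates (Fan and Truong, 1993), with faster rates for very smooth functions (Comte and Taupin, 2005). Sharp constants are known in density deconvolution (Efromovich, 1997; Butucea and Tsybakov, 2008). We know of no corresponding efficiency theory for clusters.

We answer the minimax form of the question in the normal model, with all variances and correlations fixed. Think of a continuous outcome regressed on a noisy biomarker at several visits. Where the curve has a slope, the outcome is itself a measurement of the biomarker, and the other visits reveal part of the error in that measurement. They therefore reduce the effective measurement error variance. In normal deconvolution this variance appears in the exponent of the required sample size.

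There are two main results.

**When the Cluster Links Are Used**

We identify the effective variance $v$ for curves whose absolute slope is at least $b$. For exchangeable or AR(1) errors with nonnegative correlation, it gives the exact minimax constant for curves with $s\ge2$ derivatives. It also gives the exact polynomial exponent for very smooth curves, under the parametric design conditions of Section 2. The attaining estimator needs neither $b$ nor the response covariance. For other covariance matrices we give upper and lower bounds, which need not coincide.

**When the Cluster Links Are Ignored**

Under the same conditions on the curve and the design, and for every pair of covariance matrices, we find the constant and the exponent for the best estimator that ignores the links. Suppose the variances are constant, $b>0$ and the measurement errors are independent. Then any nonzero response correlation makes every such estimator lose a power of the sample size in the worst case. Estimators linear in the responses lose a larger power, whatever working correlation they use.

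Section 2 gives the model. Section 3 treats unrestricted estimators. Using the response to impute the predictor is classical in linear models (Fuller, 1987) and is part of the Bayesian splines of Berry, Carroll and Ruppert (2002). Gassiat, Le Corff and Lehéricy (2022) use the joint characteristic function, as we do, for the different purpose of deconvolution with unknown noise. Section 4 treats estimators that ignore the links. Its proof extends the broken sample calculation of Bai and Hsing (2005); see also Jiao, Wu and Xu (2025). Section 5 evaluates the formulas in the variance component model, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 THE MODEL

There are $n$ independent and identically distributed clusters, each observed at a fixed number $m$ of waves:

$$Y_{ij}=\theta(X_{ij})+e_{ij},\qquad W_{ij}=X_{ij}+U_{ij}.\tag{1}$$

Write $X_i=(X_{i1},\dots,X_{im})^T$, and similarly for the other variables. Only $(W_i,Y_i)$ is observed. The vectors $X_i$, $e_i$ and $U_i$ are independent, with $e_i\sim N(0,\Sigma)$ and $U_i\sim N(0,\Sigma_{uu})$. Both matrices are fixed and positive definite, and $\Sigma_{uu}$ is known. The coordinates of $X_i$ may be dependent. The target is $\theta$ at a given point, which we take to be $0$.

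Fix $b\ge0$ and a constant $M>b$. Let $\phi_\Gamma$ denote the $N(0,\Gamma)$ density. We consider two settings.

**Setting I (finite smoothness, unspecified design).** For an integer $s\ge2$, the derivative $\theta^{(s-1)}$ is $L$-Lipschitz on $\mathbb R$, and $|\theta^{(l)}(0)|\le M$ for $0\le l<s$. Within distance one of the origin, $X_i$ and each $X_{ij}$ have $M$-Lipschitz densities whose values at the origin are at least $1/M$. The law of $X_i$ is otherwise arbitrary. The *slope condition* is $|\theta'(0)|\ge b$.

**Setting II (very smooth curve, parametric design).** For a fixed $a>0$, $\theta=\vartheta*\phi_a$, where $\vartheta$ is $M$-Lipschitz and $|\vartheta(0)|\le M$. The density of $X_i$ belongs to a given family $\mathcal F$. For $f,\tilde f\in\mathcal F$, with hats denoting characteristic functions,

$$\log f\text{ is }M\text{-Lipschitz},\qquad f(0)\ge 1/M,\qquad \|f-\tilde f\|_1\le M\|\hat f-\hat{\tilde f}\|_{L^2(|\omega|\le1)}.\tag{2}$$

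The marginal densities of each wave also satisfy (2). The *slope condition* is $|\theta'(x)|\ge b$ for all $x$.

For large $M$, condition (2) covers a known log-Lipschitz density, a bounded location family generated by such a density, and multivariate $t$ densities with fixed degrees of freedom and location and scatter in a compact set. It excludes normal predictors.

Our lower bounds use the density

$$f_0(x)=\prod_{j=1}^m\frac{\cosh 1-\cos x_j}{\pi(\sinh 1)(1+x_j^2)}.\tag{3}$$

We take $M$ large enough that $f_0$ meets the bounds above and that the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

In either setting, the *maximum risk* of an estimator is the supremum of $E\{\hat\theta-\theta(0)\}^2$ over all designs and all curves satisfying the slope condition. Its infimum over estimators is $R_n$. All lower bounds allow the estimator to know $\Sigma$ and $b$.

## 3 ESTIMATION WHEN THE CLUSTER LINKS ARE USED

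### 3.1 The Effective Error Variance

Suppose for the moment that $\theta(x)=\beta x$. Define

$$Q_\beta=(\Sigma_{uu}^{-1}+\beta^2\Sigma^{-1})^{-1},\quad B_\beta=\beta Q_\beta\Sigma^{-1},\quad Z_i=Y_i-\beta W_i,\quad T_i=W_i+B_\beta Z_i.\tag{4}$$

Then $T_i$ is the generalized least squares estimate of $X_i$. Its error is $Q_\beta(\Sigma_{uu}^{-1}U_i+\beta\Sigma^{-1}e_i)$, which has covariance $Q_\beta$ and is independent of $Z_i$.

Put $Q=Q_b$, and call $k\in\mathbb Z^m$ *odd* if $\sum_jk_j$ is odd. Let

$$v=\min_jQ_{jj},\qquad v_+=\min\Big\{k^TQk:\ k\in\{-1,0,1\}^m,\ \sum_jk_j=1\Big\},\qquad v_-=\min_{k\text{ odd}}k^TQk.$$

Thus $v_-\le v_+\le v$.

Integer vectors arise because a product of Fourier terms from three cluster members, at frequencies $t$, $-t$ and $t$, has the phase of a single term. Its attenuation depends on the error variance of $T_{i1}-T_{i2}+T_{i3}$, which can be smaller than $v$. The device is related to triple correlation in imaging (Lohmann, Weigelt and Wirnitzer, 1983).

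### 3.2 The Estimator

A *candidate* consists of a curve and a design from the setting, together with a response covariance whose eigenvalues lie in $[1/M,M]$. It need not satisfy the slope condition. Each candidate determines a characteristic function $\Phi(\omega,\eta)$ of $(W_i,Y_i)$. Let $\Phi_n$ be the empirical characteristic function, and set

$$d(\Phi,\tilde\Phi)=\|\Phi-\tilde\Phi\|_{L^2(|(\omega,\eta)|\le\log n)}+\|(\Phi-\tilde\Phi)(\cdot,0)\|_{L^2(|\omega|\le1)},\qquad \tau_n=n^{-1/2}(\log n)^{m+1}.$$

A candidate is *compatible* if $d(\Phi,\Phi_n)<\tau_n$. Define $\hat\theta_n$ as the average of the supremum and infimum of $\theta(0)$ over compatible candidates, or as zero if there are none. Taking this midpoint is the usual device of optimal recovery; see Donoho (1994).

### 3.3 Asymptotic Theory for Curves with $s$ Derivatives

Favard's constant is $\mathcal K_s=(4/\pi)\sum_{l\ge0}(-1)^{l(s+1)}(2l+1)^{-s-1}$. For example, $\mathcal K_2=\pi^2/8$.

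**Theorem 1** *Consider Setting I.*

*(1) For any $\Sigma$ and $\Sigma_{uu}$, the maximum risk of $\hat\theta_n$ is at most $\{1+o(1)\}(\mathcal K_sL)^2(v_+/\log n)^s$, and*

$$R_n\ge\{1+o(1)\}(\mathcal K_sL)^2(v_-/\log n)^s.$$

*(2) We have $v_-=v$ in each of the following cases:*

*(i) both matrices are exchangeable with nonnegative correlation;*

*(ii) both are stationary AR(1) with nonnegative correlation;*

*(iii) the smallest eigenvalue of $Q$ is at least $v/3$.*

*In these cases $\hat\theta_n$ is asymptotically minimax and*

$$R_n\sim(\mathcal K_sL)^2(v/\log n)^s.\tag{5}$$

The proof is in Appendix A.2. In (i) and (ii) the two correlations may differ, and either may be zero.

Formula (5) can fail without a condition of this kind. Take $m=3$ and $b=0$. Let $\Sigma_{uu}$ have unit variances, correlation $0.6$ at lag one and correlation $0$ at lag two. Then

$$k^TQk=(k_1+0.6k_2)^2+(k_3+0.6k_2)^2+0.28k_2^2.$$

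Over nonzero integer vectors this is smallest at $\pm(1,-1,1)$. Hence $v_-=v_+=0.6$, whereas $v=1$. Part (1) again gives the exact constant, and it corresponds to a variance smaller than that of any single wave.

### 3.4 Asymptotic Theory for Very Smooth Curves

In Setting II the effective variance determines the rate of convergence.

**Theorem 2** *Consider Setting II.*

*(1) For any $\Sigma$ and $\Sigma_{uu}$, the maximum risk of $\hat\theta_n$ is at most $n^{-a/(a+v)+o(1)}$.*

*(2) Suppose $f_0\in\mathcal F$. If $v_-=v$, or if $2a\ge v$, then*

$$R_n=n^{-a/(a+v)+o(1)}.\tag{6}$$

The proof is in Appendix A.3. When $2a\ge v$, no structure is required of either covariance matrix. Neither theorem requires the curve to be close to a line, because the proofs apply (4) only to a tangent line in a shrinking neighborhood.

## 4 ESTIMATION WHEN THE CLUSTER LINKS ARE IGNORED

### 4.1 Asymptotic Theory for Link-Free and Linear Estimators

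Call an estimator *link-free* if it is unchanged whenever the pairs $(W_{ij},Y_{ij})$ of one wave are permuted among the clusters. Pooled fits and weighted averages of wave-specific fits are link-free, provided their tuning does not use the links. So is any likelihood or Bayes procedure based on the product of the marginal densities. Let $R_n^0$ be the minimax risk in this class.

Call an estimator *linear* if it has the form $c_0+\sum_{ij}c_{ij}Y_{ij}$, with coefficients depending only on the $W$'s and on independent simulation. For model (1), this includes SIMEX applied to kernel estimating equations with any working correlation and a polynomial extrapolant, provided the bandwidths, weights and simulated errors do not depend on the responses. Let $R_n^{\rm lin}$ be the minimax risk in this class.

Define

$$v_0=\min_j\big\{1/(\Sigma_{uu})_{jj}+b^2/\Sigma_{jj}\big\}^{-1},\qquad v_u=\min_j(\Sigma_{uu})_{jj}.$$

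**Theorem 3** *Let $\Sigma$ and $\Sigma_{uu}$ be arbitrary positive definite matrices.*

*(1) In Setting I,*

$$R_n^0\sim(\mathcal K_sL)^2(v_0/\log n)^s,\qquad R_n^{\rm lin}\ge\{1+o(1)\}(\mathcal K_sL)^2(v_u/\log n)^s.$$

*(2) In Setting II with $f_0\in\mathcal F$,*

$$R_n^0=n^{-a/(a+v_0)+o(1)},\qquad R_n^{\rm lin}\ge n^{-a/(a+v_u)+o(1)}.$$

The proof is in Appendix A.4. The waves remain dependent after the links are removed, so a lower bound for independent data does not apply directly. We show that the remaining dependence does not help to distinguish the least favorable curves.

### 4.2 When Working Independence Is Efficient

**Theorem 4** *Suppose $b>0$ and that $\Sigma$ and $\Sigma_{uu}$ each have constant diagonal. Then $v\le v_0<v_u$. Moreover, $v=v_0$ if and only if the response errors and the measurement errors have the same correlation matrix.*

The proof is in Appendix A.5. Under these assumptions, if the correlation matrices agree and $v_-=v$, a link-free estimator attains both (5) and (6).

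If the correlation matrices differ, no link-free estimator is efficient. To match the maximum risk of $\hat\theta_n$ with $n$ clusters, it needs at least

$$n^{v_0/v+o(1)}\ \text{ clusters in Setting I},\qquad n^{(a+v_0)/(a+v)+o(1)}\ \text{ clusters in Setting II with }f_0\in\mathcal F.$$

These powers are exact whenever (5) and (6), respectively, hold.

## 5 APPLICATION TO THE VARIANCE COMPONENT MODEL

Let the response errors have variance $\sigma^2$ and exchangeable correlation $\rho\in[0,1)$, and let $\Sigma_{uu}=\sigma_u^2I$. Put $\kappa=b^2\sigma_u^2/\sigma^2$. Diagonalizing $\Sigma$ gives

$$v_u=\sigma_u^2,\qquad v_0=\frac{\sigma_u^2}{1+\kappa},\qquad v=\sigma_u^2\left\{\frac{m-1}{m}\,\frac{1-\rho}{1-\rho+\kappa}+\frac1m\,\frac{1+(m-1)\rho}{1+(m-1)\rho+\kappa}\right\}.$$

Table 1 evaluates these formulas for six waves and $\kappa=1$. At $\rho=0.8$, the best link-free analysis needs $n^{1.8+o(1)}$ clusters to match $\hat\theta_n$ in Setting I. In Setting II with $a=\sigma_u^2$ and $f_0\in\mathcal F$, the links raise the exponent from $2/3$ to $18/23$. No linear estimator has an exponent above $1/2$.

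Lin and Carroll report a referee's suggestion to let the correlation approach one. For $\kappa>0$, our formula gives $v\to\sigma_u^2/(m+\kappa)$ as $\rho\to1$. This is the effective variance of a single observation whose predictor has been measured $m$ times. In this limit the other cluster members act as replicates, even when their true predictors are independent.

## 6 DISCUSSION

With an accurately measured predictor and a fixed nonsingular covariance, ignoring the correlation costs a constant factor in sample size. With normal measurement error it can cost a power. Changing the working correlation in a linear smoother does not recover this loss. The gain comes from letting the responses help to locate each observation on the predictor axis.

Several limits should be kept in mind. The gain uses normality of the response errors, and we prove nothing for binary outcomes or for models that specify only moments. We do not compare SIMEX variances under an exact extrapolant. The lower bounds are worst-case statements, attained at the heavy-tailed design (3), and a narrower class of designs may allow faster rates. The results are first-order asymptotics, and we give no efficient algorithm for computing $\hat\theta_n$.

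We have not determined the exact constant when $v_-<v_+$, or the exact exponent when both conditions in Theorem 2(2) fail. The exponent for very smooth curves with an unspecified design is also open.

## Appendix A PROOFS

Throughout, $\Omega=(\log n)^{1/2}$ and $C$ denotes constants that do not depend on $n$. Scalar functions act on vectors coordinatewise, and $\mathbf 1$ is the vector of ones. The *spectrum* of a function is the support of its distributional Fourier transform.

### A.1 Two Lemmas

Let $\Phi$ be the true characteristic function. The distance $d(\Phi,\Phi_n)$ has mean at most $Cn^{-1/2}(\log n)^m$, and changing one cluster changes it by at most $Cn^{-1}(\log n)^m$. By the bounded differences inequality, the truth is compatible except with probability at most $\exp\{-(\log n)^2/C\}$. That event is negligible because $|\theta(0)|\le C$ for all candidates.

For the upper bounds it therefore suffices to compare the truth with a *rival*, meaning a candidate with $d(\Phi,\tilde\Phi)\le2\tau_n$. Tildes refer to the rival, and $D=\tilde\Sigma-\Sigma$.

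Fix an even function $\chi\ge0$ with $\chi(0)=1$, spectrum in $[-1,1]$, and $\chi(u)\le C\exp(-|u|^{3/4})$. Following Ingham (1934), one may take

$$\chi(u)=\prod_{l\ge1}\left\{\frac{\sin(cul^{-6/5})}{cul^{-6/5}}\right\}^2$$

with $c$ small. For $0<\epsilon<1$, a center $x_0$ and a polynomial $p$, define

$$H(x)=\Omega^m\prod_j\chi\{\epsilon\Omega(x_j-x_0)\},\qquad g(x,y)=p(x,y)H(x)e^{i\omega^Tx+i\eta^Ty}.$$

Let a superscript $D$ denote application of the Fourier multiplier $\exp(\frac12\nabla_y^TD\nabla_y)$. On polynomials its series terminates, and

$$g^D(x,y)=e^{-\eta^TD\eta/2}\,p^D(x,y+iD\eta)\,H(x)e^{i\omega^Tx+i\eta^Ty}.\tag{A.1}$$

Write $q(\omega,\eta)=\omega^T\Sigma_{uu}\omega+\eta^T\Sigma\eta$.

**Lemma 1** *Suppose $|x_0|\le\log n$ and $q(\omega,\eta)\le\lambda\log n$, where $0\le\lambda\le1$. Let $p$ have bounded degree and coefficients bounded by a fixed power of $\log n$. Then for large $n$, uniformly over these choices and over the truth and its rivals,*

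$$\big|Eg\{X,\theta(X)\}-\tilde Eg^D\{X,\tilde\theta(X)\}\big|\le n^{(\lambda-1)/2+C_1\epsilon},$$

*where $C_1$ does not depend on $\epsilon$.*

*Proof.* Call the difference $\Lambda(\eta)$. The curves grow polynomially, $H$ decays faster than any power, and $|\eta|^2\le C\log n$. Hence, within distance one of $\eta$, the derivatives of $\Lambda$ of any fixed order $N$ are $O(n^{C_0})$, with $C_0$ independent of $N$.

Take a smooth $\psi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,N-1$. If $N\epsilon\ge C_0+1$, Taylor's formula gives

$$\int\psi(\zeta)\Lambda(\eta+n^{-\epsilon}\zeta)\,d\zeta=\Lambda(\eta)+O(n^{-1}).$$

The left side is the same difference of expectations with $g$ replaced by the Schwartz function

$$G(x,y)=g(x,y)\int\psi(\zeta)\exp(in^{-\epsilon}\zeta^Ty)\,d\zeta.$$

Write $G(x,y)=\int\check G(\omega',\eta')e^{i\omega'^Tx+i\eta'^Ty}\,d\omega'd\eta'$. By (1) and the definition of $D$, that difference equals $\int\check G\,(\Phi-\tilde\Phi)e^{q/2}$.

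The support of $\check G$ lies within $C\epsilon\Omega$ of $(\omega,\eta)$. It is therefore inside the ball of radius $\log n$, and $q\le(\lambda+C\epsilon)\log n$ on it. Also $\|G\|_2\le n^{C\epsilon}$. The Cauchy–Schwarz inequality and Plancherel's identity finish the proof. $\square$

We apply the lemma with $\beta=\theta'(x_0)$ and

$$Z=y-\theta(x_0)\mathbf 1-\beta(x-x_0\mathbf 1),\qquad T=x-x_0\mathbf 1+B_\beta Z.$$

For $\xi\in\mathbb R^m$, the function $e^{i\Omega\xi^TT}$ is a constant of modulus one times a plane wave $e^{i\omega^Tx+i\eta^Ty}$. By (4), if $|\beta|\ge b$,

$$q(\omega,\eta)=\xi^TQ_\beta\xi\,\log n\le\xi^TQ\xi\,\log n.\tag{A.2}$$

The lower bounds use the design $f_0$ and the curves

$$\theta_\pm(x)=\beta x\pm\delta\,\mathcal E(\nu x).\tag{A.3}$$

Here $\beta$ is fixed, $\mathcal E$ is continuous, $\mathcal E(u+\pi)=-\mathcal E(u)$ and $\delta|\mathcal E|\le1$. Let $p_\pm$ be the densities of one cluster, and put $h=\|\sqrt{p_+}-\sqrt{p_-}\|_2$.

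**Lemma 2** *We have*

$$h\le C\sum_{k\text{ odd}}d_k\exp\big(C\nu|k|-\nu^2k^TQ_\beta k/2\big),$$

*where $d_k=1$ in general, and one may take $d_k=\delta^{\sum_j|k_j|}$ if $\mathcal E=\cos$. Also*

$$|E(e^{i\xi^TX_i}\mid W_i)|\le C\exp(C|\xi|-\xi^T\Sigma_{uu}\xi/2).\tag{A.4}$$

*Proof.* Each factor of (3) is entire, since its numerator vanishes at $\pm i$. It is comparable to $(1+x^2)^{-1}$ on the real line, and its modulus at $x+iy$ is at most $Ce^{|y|}/(1+x^2)$. Hence $|f_0(x+\zeta)|\le Ce^{C|\zeta|}f_0(x)$ for real $x$ and complex $\zeta$.

Put $z=y-\beta w$, $t=w+B_\beta z$ and $\Gamma=\Sigma+\beta^2\Sigma_{uu}$. By (4),

$$\phi_\Sigma(y-\beta x)\phi_{\Sigma_{uu}}(w-x)=\phi_\Gamma(z)\phi_{Q_\beta}(t-x),$$

and this identity extends to complex $y$. For $\mu\in\mathbb C^m$ with all $|\mu_j|\le1$, let

$$I(\xi,\mu)=\int e^{i\xi^Tx}\phi_\Sigma(y-\beta x-\mu)\phi_{\Sigma_{uu}}(w-x)f_0(x)\,dx,\qquad p_0=I(0,0).$$

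Completing the square and shifting the contour gives

$$I(\xi,\mu)=\phi_\Gamma(z-\mu)\,e^{i\xi^T(t-B_\beta\mu)-\xi^TQ_\beta\xi/2}\int\phi_{Q_\beta}(t-x)f_0(x-B_\beta\mu+iQ_\beta\xi)\,dx.$$

Consequently

$$|I(\xi,\mu)|\le C\exp(C|z|+C|\xi|-\xi^TQ_\beta\xi/2)\,p_0.\tag{A.5}$$

The same shift applied to $\int e^{i\xi^Tx}\phi_{\Sigma_{uu}}(w-x)f_0(x)\,dx$ proves (A.4).

Expand the periodic function $\alpha\mapsto\phi_\Sigma\{y-\beta x-\delta\mathcal E(\alpha)\}$ using Fejér means, set $\alpha=\nu x$, and integrate. This gives

$$p_+=\sum_{k\in\mathbb Z^m}c_k,\qquad c_k=(2\pi)^{-m}\int_{[0,2\pi]^m}e^{-ik^T\alpha}I\{\nu k,\delta\mathcal E(\alpha)\}\,d\alpha,$$

with absolute convergence by (A.5). Translating $\alpha$ by $\pi\mathbf 1$ shows that $p_-=\sum_k(-1)^{\sum_jk_j}c_k$. Thus only odd $k$ contribute to $p_+-p_-$.

If $\mathcal E=\cos$, shift each $\alpha_j$ by $i\,\mathrm{sgn}(k_j)\log\delta$. This produces the factor $d_k$ and keeps $|\delta\cos\alpha_j|\le1$.

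Finally, $\phi_\Sigma(e-\mu)+\phi_\Sigma(e+\mu)\ge\phi_\Sigma(e)/C$ for bounded real $\mu$, so $p_++p_-\ge p_0/C$. Hence $h^2\le C\int(p_+-p_-)^2/p_0$. The result follows from (A.5), because $z$ is normal under $p_0$. $\square$

We use Lemma 2 as follows. Since $\theta_-(0)=-\theta_+(0)$, the two squared errors of any estimate sum to at least $2\theta_+(0)^2$. If the total variation distance between the two laws of the data tends to zero, then

$$\max_\pm E_\pm\{\hat\theta-\theta_\pm(0)\}^2\ge\{1-o(1)\}\theta_+(0)^2.\tag{A.6}$$

For the full data this holds whenever $nh^2\to0$.

### A.2 Proof of Theorem 1

We use the Bohr–Favard inequality (see Hörmander, 1954). It states that if a bounded real function $r$ has no spectrum in $(-t_1,t_1)$, and $r^{(s-1)}$ is $A$-Lipschitz, then $\|r\|_\infty\le\mathcal K_sAt_1^{-s}$.

Polynomial growth may replace boundedness in this statement. Indeed, take a Schwartz kernel $K$ whose transform equals one near zero and is supported in $(-t_1,t_1)$. Then $r=r-K*r$, which is bounded by Taylor's formula.

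**Upper bound.** Take any sequence of truths and rivals, and set $x_0=0$. Let $P$ be the Taylor polynomial of the true curve at zero, of degree $s-1$. Define

$$r_n(u)=\Omega^s(\theta-P)(u/\Omega),\qquad \tilde r_n(u)=\Omega^s(\tilde\theta-P)(u/\Omega).$$

Then $|r_n(u)|\le L|u|^s$ and $|\tilde r_n(u)-\pi_n(u)|\le L|u|^s$ for a polynomial $\pi_n$ of degree less than $s$.

We pass to subsequences freely. Let the two design densities at the origin converge to $c$ and $\tilde c$, both positive. In the expectations below, the region $|x|>1$ is negligible by the decay of $\chi$. On $|x|\le1$ we substitute $x=u/\Omega$ and use dominated convergence.

First apply Lemma 1 three times, with $\omega=\eta=0$ and $\epsilon$ small.

(a) The choice $p=1$ gives $c=\tilde c$.

(b) Suppose the coefficient norm $\|\pi_n\|$ tends to infinity, with $\pi_n/\|\pi_n\|\to\pi_*\ne0$. Take $p=\Omega^s\{y_1-P(x_1)\}\pi_*(\Omega x_1)/\|\pi_n\|$, for which $g^D=g$. The true expectation tends to zero. The rival expectation tends to $\tilde c\int\pi_*(u_1)^2\prod_j\chi(\epsilon u_j)\,du>0$, a contradiction. So $\pi_n$ is bounded. By the Arzelà–Ascoli theorem we may assume that $r_n\to r$ and $\tilde r_n\to\tilde r$ locally uniformly. Both limits have an $L$-Lipschitz derivative of order $s-1$.

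(c) Take $p=\{y_j-P(x_j)\}\{y_l-P(x_l)\}$, for which $g^D=g+D_{jl}H$. Both expectations of $g$ are $O(\Omega^{-2s})$. Hence $D=O(\Omega^{-2s})$.

Now let $k$ attain $v_+$, and let $S$ be its support. Fix $t_1>0$ with $\lambda=t_1^2v_+<1$. Take $\epsilon$ small enough that $C_1\epsilon<(1-\lambda)/2$ and $\epsilon^2v\le\lambda$. For $\epsilon<|t|\le t_1$, use

$$g=\Omega^{s|S|}\prod_{j\in S}\{y_j-P(x_j)\}\,H(x)\,e^{it\Omega k^TT}.$$

By (A.2) and Lemma 1, the difference of the two expectations tends to zero. We compute their limits.

At fixed $u$ we have $Z=O(\Omega^{-2})$ on both graphs, because $s\ge2$. Thus $\Omega T\to u$. Since $|\eta|=O(\Omega)$, step (c) gives $\eta^TD\eta\to0$ and $\Omega^sD\eta\to0$.

The remaining terms in (A.1) replace one or more pairs of scaled factors by the bounded numbers $\Omega^{2s}D_{jl}$. In the limit, each such term contains the factor $\int e^{\pm itu}\chi(\epsilon u)\,du$, which vanishes because $|t|>\epsilon$.

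Put $z(t)=\int r(u)e^{itu}\chi(\epsilon u)\,du$, and define $\tilde z$ likewise. The vector $k$ has one more entry $+1$ than entries $-1$. Equality of the limits therefore reads

$$z(t)|z(t)|^{|S|-1}=\tilde z(t)|\tilde z(t)|^{|S|-1},$$

so $z(t)=\tilde z(t)$. For $|t|\le\epsilon$, use the unit vector attaining $v$ in place of $k$. There are then no paired terms, and the same conclusion holds. Letting $\epsilon\to0$ shows that $r-\tilde r$ has no spectrum in $(-t_1,t_1)$.

Apply this to two sequences of rivals $\tilde\theta_1$ and $\tilde\theta_2$ of the same truth. The difference of their limits has the same spectral gap, and its derivative of order $s-1$ is $2L$-Lipschitz. Hence

$$\limsup\ \Omega^s|\tilde\theta_1(0)-\tilde\theta_2(0)|\le2\mathcal K_sLt_1^{-s}.$$

The sequences were arbitrary, so this bounds the length of the range of compatible values uniformly. When the truth is compatible, the error of the midpoint is at most half that length. Let $t_1\uparrow v_+^{-1/2}$.

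**Lower bound.** In (A.3) take $\beta=b$, $\delta=L\nu^{-s}$ and the Euler spline

$$\mathcal E(u)=\frac4\pi\sum_{l\ge0}\frac{(-1)^{l(s+1)}\cos\{(2l+1)u\}}{(2l+1)^{s+1}}.$$

It satisfies $|\mathcal E^{(s)}|=1$ almost everywhere, $\mathcal E(0)=\mathcal K_s$ and $\mathcal E'(0)=0$. For large $\nu$, both curves therefore belong to Setting I and satisfy the slope condition.

Lemma 2 gives $h^2\le\exp(-v_-\nu^2+C\nu)$. With $\nu^2=(1+\epsilon)\log n/v_-$, we have $nh^2\to0$. Apply (A.6) and let $\epsilon\to0$.

**Part (2).** In case (i), the eigenvalue of $Q$ on $\mathbf 1$ is at least its common eigenvalue on $\mathbf 1^\perp$. Thus $Q=c_1I+c_2\mathbf 1\mathbf 1^T$ with $c_1>0$ and $c_2\ge0$. For odd $k$,

$$k^TQk=c_1|k|^2+c_2\Big(\sum_jk_j\Big)^2\ge c_1+c_2=v.$$

Case (iii) follows because an odd vector other than a signed unit vector has $|k|^2\ge3$.

In case (ii), either $Q$ is diagonal and the claim is clear, or

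$$x^TQ^{-1}x=\sum_jx_j^2/\alpha_j+\sum_{j<m}(x_j-x_{j+1})^2/\gamma_j$$

with positive $\alpha_j$ and $\gamma_j$. Put $N_j=k_1+\dots+k_j$. Quadratic duality gives

$$k^TQk=\min\Big\{\sum_{j=1}^m\alpha_j(S_j-S_{j-1})^2+\sum_{j<m}\gamma_j(S_j-N_j)^2:\ S_0=0,\ S_m=N_m\Big\}.$$

We may assume $N_m\ge1$. Start from the minimizer, replace $|S_j-N_j|$ by the distance from $S_j$ to $\mathbb Z$, and truncate every $S_j$ to $[0,1]$. Neither step increases the sum.

Choose $l$ with $S_{l-1}\le1/2\le S_l$. Replace $S_j$ by $\min(S_j,1-S_j)$ for $j<l$, and by $\max(S_j,1-S_j)$ for $j\ge l$. No increment grows, and the distances to $\mathbb Z$ are unchanged. The resulting sum is an admissible value in the minimization for the $l$th unit vector. Hence $k^TQk\ge Q_{ll}\ge v$. $\square$

### A.3 Proof of Theorem 2

**Upper bound.** Relabel the waves so that $Q_{11}=v$. Put $\gamma=a/(a+v)$, fix $0<\iota<\gamma$, and set $\lambda=1-\gamma+\iota$. Let $f$ be the true design density and $\Delta=\tilde\theta-\theta$. We claim that for large $n$ every rival satisfies

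$$\max_xf(x\mathbf 1)e^{-|x|}|\Delta(x)|\le n^{-\gamma/2+\iota}.\tag{A.7}$$

This proves part (1), since $f(0)\ge1/M$ and $\iota$ is arbitrary.

Suppose (A.7) fails along a sequence. Let $x_0$ be the maximizer, and put

$$c=f(x_0\mathbf 1),\qquad\delta=|\Delta(x_0)|,\qquad r(u)=\Delta(x_0+u/\Omega)/\delta.$$

A log-Lipschitz density is bounded, and $|\Delta(x)|\le C(1+|x|)$. Therefore $|x_0|\le\log n$, $c\delta\ge n^{-\gamma/2+\iota}$, and both $c$ and $\delta$ exceed $n^{-2/3}$.

Write $O_*(A)$ for a quantity bounded by $CA\exp(C|u|^{2/3})$. Such a bound is integrable against $\prod_j\chi(\epsilon u_j)$.

Maximality of $x_0$ gives $|r(u)|\le e^{C|u|/\Omega}$, and the Lipschitz condition gives $|r(u)|\le n(1+|u|)$. Since $n=e^{\Omega^2}$ and $\min(|u|/\Omega,\Omega^2)\le|u|^{2/3}$, we obtain $r(u)=O_*(1)$. The ratio $f(x_0\mathbf 1+u/\Omega)/c$ is likewise at most $\min(e^{M|u|/\Omega},n)$, and its logarithm is $O(|u|/\Omega)$. Hence

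$$f(x_0\mathbf 1+u/\Omega)/c=1+O_*(\Omega^{-1}).$$

At $x=x_0\mathbf 1+u/\Omega$ we have $Z=O_*(\Omega^{-2})$ on the graph of $\theta$, because $\theta''$ is bounded. Passing to the graph of $\tilde\theta$ adds $\delta r(u_j)$ to $Z_j$.

By (2) and the second term of $d$, we have $\|f-\tilde f\|_1\le C\tau_n$. Each $g^D$ used below is bounded on the graph by a power of $\log n$, so we may replace $\tilde f$ by $f$ in Lemma 1. If $C_1\epsilon\le\iota/4$, this yields

$$c^{-1}\int\big[g^D\{x,\tilde\theta(x)\}-g\{x,\theta(x)\}\big]f(x)\,dx=O(\delta n^{-\iota/4}).\tag{A.8}$$

We also need a bias bound. Put $z(t)=\int r(u)e^{itu}\chi(\epsilon u)\,du$. For $t_1>\epsilon$, the kernel $K(u)=\chi(\epsilon u)\sin(t_1u)/(\pi u)$ has transform one on $|t|\le t_1-\epsilon$, and

$$\int Kr=(2\pi)^{-1}\int_{-t_1}^{t_1}z(t)\,dt.$$

Let $J$ be the Schwartz primitive of $\phi_a-\phi_a*\{\Omega K(\Omega\,\cdot)\}$. Its transform vanishes for $|\xi|\le(t_1-\epsilon)\Omega$. Elsewhere this transform and its derivative are $O(e^{-a\xi^2/2})$. Thus

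$$\|J\|_1\le C(\|\hat J\|_2+\|\hat J'\|_2)\le Cn^{-a(t_1-\epsilon)^2/2}.$$

Now $\delta\{r(0)-\int Kr\}=\{J*(\tilde\vartheta-\vartheta)'\}(x_0)$ and $|r(0)|=1$. It follows that

$$1\le C\sup_{|t|\le t_1}|z(t)|+Cn^{-a(t_1-\epsilon)^2/2}/\delta.\tag{A.9}$$

We now use three test functions, with $\epsilon$ sufficiently small.

(a) Take $g=Z_1H(x)e^{it\Omega(x_1-x_0)}$ for $|t|\le t_1=\{\lambda/(\Sigma_{uu})_{11}\}^{1/2}$. Here $g^D=g$, so (A.8) gives $z(t)\to0$ uniformly on this interval. By (A.9), $\delta$ is at most a negative power of $n$. In particular, $\delta\le\Omega^{-2}$.

(b) Take $g=Z_jZ_lH(x)$. Then $g^D=g+D_{jl}H$, and the values of $Z_jZ_l$ on the two graphs differ by $O_*(\delta\Omega^{-2})$. Hence (A.8) gives $D=O(\delta\Omega^{-2})$.

(c) Take $g=Z_1H(x)e^{it\Omega T_1}$ for $|t|\le t_1=(\lambda/v)^{1/2}$, as (A.2) permits. On both graphs the exponential equals $e^{itu_1}+O_*(\Omega^{-1})$, and its two values differ by $O_*(\Omega\delta)$. By (b), $D\eta=O(\delta/\Omega)$ and $\eta^TD\eta=O(\delta)$. Formula (A.1) therefore shows that the bracket in (A.8) equals

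$$H(x)\big\{\delta r(u_1)e^{itu_1}+O_*(\delta/\Omega)\big\}.$$

Hence $z(t)\to0$ uniformly for $|t|\le t_1$.

In (c) we have $at_1^2=\gamma+a\iota/v>\gamma$, so $a(t_1-\epsilon)^2\ge\gamma$ for small $\epsilon$. Since $\delta\ge n^{-\gamma/2+\iota}/C$, both terms on the right of (A.9) tend to zero. This contradiction proves (A.7).

**Lower bound.** Fix $b<\beta<M$ and take $\vartheta_\pm(x)=\beta x\pm\nu^{-2}\cos(\nu x)$. This gives (A.3) with $\mathcal E=\cos$ and $\delta=\nu^{-2}e^{-a\nu^2/2}$. For large $\nu$, both curves are admissible. Lemma 2 gives

$$h^2\le\exp(-A_\beta\nu^2+C\nu),\qquad A_\beta=\min_{k\text{ odd}}\Big(a\sum_j|k_j|+k^TQ_\beta k\Big).$$

With $\nu^2=(1+\epsilon)\log n/A_\beta$, inequality (A.6) yields $R_n\ge n^{-a(1+\epsilon)/A_\beta+o(1)}$. Let $\epsilon\to0$ and $\beta\downarrow b$.

It remains to check that $A_b=a+v$. This is immediate if $v_-=v$. If $2a\ge v$, every odd vector other than a signed unit vector contributes at least $3a\ge a+v$. $\square$

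### A.4 Proof of Theorem 3

**Link-free estimators.** The upper bounds follow by applying Theorems 1 and 2, with $m=1$, to the wave attaining $v_0$.

For the lower bounds, use the curves of Appendices A.2 and A.3, with

$$\nu^2=(1+\epsilon)\log n/v_0\qquad\text{and}\qquad\nu^2=(1+\epsilon)\log n/(a+v_0),$$

respectively. Here $v_0$ is evaluated at slope $\beta$. Let $q_\pm$ be the densities of $O_{ij}=(W_{ij},Y_{ij})$ in any one wave, and now put $h=\|\sqrt{q_+}-\sqrt{q_-}\|_2$. Lemma 2 with $m=1$ gives $nh^2\to0$.

A link-free estimator is unchanged if the waves are shuffled independently. By (A.6), it suffices to show that the two laws of the shuffled data merge in total variation.

Write $(U_i,e_i)$ as the sum of a normal vector $\zeta_i$ and an independent $N(0,cI_{2m})$ vector, with $c>0$ small. Reveal $\zeta_1,\dots,\zeta_n$ as well. Because $f_0$ is a product density, the shuffled waves are independent given the $\zeta$'s. The total variation distance is therefore at most the sum over $j$ of the distances obtained from the $\zeta$'s and shuffled wave $j$ alone.

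Fix $j$, and let $\Pi$ be the law of $\zeta_i$. Define contractions $V_\pm:L^2(\Pi)\to L^2(\mathbb R^2)$ by

$$(V_\pm\psi)(o)=\sqrt{q_\pm(o)}\;E_\pm\{\psi(\zeta_i)\mid O_{ij}=o\}.$$

Define $V_0$ in the same way for the line $\beta x$. We first show that $V_\pm\to V_0$ in Hilbert–Schmidt norm.

Factor $V_\pm=J_\pm\mathcal T$. Here $\mathcal T$ is conditional expectation given $(U_{ij},e_{ij})$, and $J_\pm$ is conditional expectation given $O_{ij}$ followed by multiplication by $\sqrt{q_\pm}$. The canonical correlations between $\zeta_i$ and $(U_{ij},e_{ij})$ are less than one. By Mehler's formula, $\mathcal T$ is Hilbert–Schmidt and has squared norm $\varrho<1$ on functions of mean zero.

For bounded continuous $\psi$, we have $J_\pm\psi\to J_0\psi$ pointwise, because $\theta_\pm$ converges uniformly to the line. These functions are dominated by $\|\psi\|_\infty\sqrt{q_\pm}$, which converges in $L^2$ by Scheffé's lemma. Thus the contractions $J_\pm$ converge strongly. Composing with $\mathcal T$ gives the required Hilbert–Schmidt convergence.

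Let $k_\pm(\zeta,o)$ be the kernel of $V_\pm$, and set

$$S_\pm=\frac1{n!}\sum_\sigma\prod_{i=1}^nk_\pm(\zeta_i,o_{\sigma(i)}),$$

where the sum is over permutations. With respect to $\Pi^n$ and Lebesgue measure, the revealed data have density $S_\pm\prod_i\sqrt{q_\pm(o_i)}$. By the Cauchy–Schwarz inequality, the $L^1$ distance between these two densities is at most

$$\|S_+-S_-\|_2+\sqrt n\,h\,\|S_-\|_2.\tag{A.10}$$

Expand in cycles of permutations, as Bai and Hsing (2005) do for a single kernel. With $A=V_+^*V_-$,

$$\langle S_+,S_-\rangle=\frac1{n!}\sum_\sigma\ \prod_{\text{cycles }\mathfrak c\text{ of }\sigma}\mathrm{tr}\,A^{|\mathfrak c|}.$$

This is the coefficient of $z^n$ in

$$\exp\Big\{\sum_{l\ge1}z^l\,\mathrm{tr}(A^l)/l\Big\}=1/\mathcal D(z),\qquad\mathcal D(z)=\det(I-zA).$$

The same formula gives $\|S_\pm\|_2^2$, with $A=V_\pm^*V_\pm$.

In all three cases $A\to V_0^*V_0$ in trace norm. Hence $\mathcal D$ converges locally uniformly to $\mathcal D_0(z)=\det(I-zV_0^*V_0)$. Fix $1<R<1/\varrho$. In $|z|\le R$, the only zero of $\mathcal D_0$ is a simple zero at $1$. For large $n$, $\mathcal D$ therefore has exactly one zero $z_n$ there, and $z_n\to1$. By the residue theorem, the coefficient equals

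$$-z_n^{-n-1}/\mathcal D'(z_n)+O(R^{-n}).$$

Since $V_\pm1=\sqrt{q_\pm}$ and $V_\pm^*\sqrt{q_\pm}=1$, we have $z_n=1$ for the two squared norms. For $A=V_+^*V_-$, these identities give

$$\langle1,A1\rangle=1-h^2/2,\qquad\|A1-1\|\le h,\qquad\|A^*1-1\|\le h.$$

Write $A$ in blocks corresponding to the constants and their orthogonal complement. The off-diagonal blocks have norm at most $h$, and $\|A_{11}\|\le\varrho$. The eigenvalue $\mu=1/z_n$ therefore satisfies

$$\mu=A_{00}+A_{01}(\mu-A_{11})^{-1}A_{10}=1+O(h^2).$$

Because $nh^2\to0$, we get $z_n^{-n-1}\to1$. All three inner products thus converge to $-1/\mathcal D_0'(1)$, and (A.10) tends to zero. Apply (A.6), and then let $\epsilon\to0$ and, in Setting II, $\beta\downarrow b$.

**Linear estimators.** Use the same curves, with $v_u$ in place of $v_0$ in the choice of $\nu$. Let $\mu\in\mathbb R^{nm}$ have entries $\delta E\{\mathcal E(\nu X_{ij})\mid W_i\}$. Applying (A.4) to each Fourier term of $\mathcal E$ gives, uniformly in the $W$'s,

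$$|\mu|^2\le Cn\delta^2\exp(-v_u\nu^2+C\nu)\to0.$$

Condition on the $W$'s and on any simulation. Their law is the same under both curves. If $c$ is the vector of coefficients $c_{ij}$, the two conditional means of the estimator differ by $2c^T\mu$, and each conditional variance is at least $|c|^2/M$. The average of the two conditional risks is therefore at least

$$\{\theta_+(0)-c^T\mu\}^2+|c|^2/M\ \ge\ \theta_+(0)^2/(1+M|\mu|^2).$$

So (A.6) holds for linear estimators, and both bounds follow. $\square$

### A.5 Proof of Theorem 4

Let $\sigma^2$ and $\sigma_u^2$ be the common variances. Suppress the cluster index and put $Z=e-bU$. By (4), $U$ is the sum of a linear function of $Z$ and an independent vector with covariance $Q$. Thus

$$Q_{jj}=\mathrm{var}(U_j\mid Z)\le\mathrm{var}(U_j\mid Z_j)=v_0<\sigma_u^2=v_u.$$

The residual from regressing $U_j$ on $Z_j$ is $v_0(U_j/\sigma_u^2+be_j/\sigma^2)$. Its covariance with $Z_l$ is

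$$bv_0\big\{\Sigma_{jl}/\sigma^2-(\Sigma_{uu})_{jl}/\sigma_u^2\big\}.$$

Hence $Q_{jj}=v_0$ exactly when the $j$th rows of the two correlation matrices agree. Finally, $v=v_0$ exactly when this holds for every $j$. $\square$

---

**Table 1** Effective Variances and Exponents in the Variance Component Model with $m=6$ and $\kappa=1$

| $\rho$ | $v/\sigma_u^2$ | Link-free power $v_0/v$ | Linear power, at least $v_u/v$ | Exponent in (6), $a=\sigma_u^2$ |
|---|---|---|---|---|
| 0 | 0.500 | 1.00 | 2.00 | 0.667 |
| 0.4 | 0.438 | 1.14 | 2.29 | 0.696 |
| 0.8 | 0.278 | 1.80 | 3.60 | 0.783 |
| $\to1$ | 0.143 | 3.50 | 7.00 | 0.875 |

Note: A power $p$ means that $n^{p+o(1)}$ clusters are needed in Setting I to match $\hat\theta_n$ based on $n$ clusters. The last row gives limits of the formulas for fixed $\rho$.
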